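\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Gen}{\mathrm{Gen}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\CP}{C_{\mathrm P}}
\newcommand{\CLS}{C_{\mathrm{LS}}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
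\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\sV}{\mathsf{V}}

\title{Cascaded Gaussian Interpolation Flows:\\ From Log-Sobolev Inequalities to Dimension-Free\\ Bi-Lipschitz Transport for Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Lipschitz image of a Gaussian measure satisfies a log-Sobolev inequality. We prove dimension-free converses for random fields, and we realize the transport by a simulation-free flow. For a Markov random field on a planar grid, with bounded smooth interactions and a Gaussian reference measure, the log-Sobolev inequality alone yields a flow from white noise whose velocity field, decoder and encoder have Lipschitz constants independent of the number of pixels. For summable interactions on an arbitrary set of sites, under a tail condition, the same conclusion holds for all conditional distributions if and only if they satisfy a uniform Poincar\'e inequality. The interactions need not be small, convex or ferromagnetic. The flow is a cascade of a bounded number of conditional Gaussian interpolation flows. Cascading is essential: we give planar fields with bounded log-Sobolev constants for which the ordinary Gaussian interpolation flow map has a Lipschitz constant exponential in the number of pixels.
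\end{abstract}

\section{Introduction}

Flow-based generative models turn Gaussian noise into data by solving an ordinary differential equation (ODE). In the simulation-free approach, one interpolates between a noise sample and a data sample and regresses the velocity of the interpolation on its position \cite{AV,Lipman,Liu}. The Lipschitz constant of the resulting velocity field governs much of the theory. It makes the ODE well posed, makes the flow map invertible, and controls the propagation of learning errors.

Gao, Huang and Jiao \cite{GHJ} asked which conditions on the target distribution produce such a velocity field. Their Gaussian interpolation flows (GIFs) are well posed for smooth strongly log-concave targets, for Gaussian mixtures with bounded centers, and for smooth log-Lipschitz perturbations of the Gaussian. Related results cover further perturbations of log-concave measures \cite{MS,Neeman,FMS,BP,CE,Ste}. The dimension does not appear in these estimates, but the total size of the perturbation does. In a model of an image or a physical field, each of the $n$ sites contributes its own non-convexity. The log-Lipschitz constant is then of order $\sqrt n$, and the resulting bounds on the flow map are exponential in $n$.

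One condition is necessary for any Lipschitz generator: the target must satisfy a log-Sobolev inequality. Many random fields satisfy it with a constant independent of $n$, even when they are far from log-concave. We ask whether this condition is also sufficient, with no loss in the dimension and with a Lipschitz encoder as well as a Lipschitz decoder.

We show that it is sufficient for planar Markov random fields, and that its conditional form is sufficient for general interactions. The ordinary GIF does not achieve this. Its Jacobian is a posterior covariance, and a noisy observation of all sites at once can create long-range order in the posterior. We therefore denoise the sites in a bounded number of groups, one group after another.

\begin{figure}[ht]
\centering\small
\begin{tabular}{c}
\fbox{Log-Sobolev inequality for a planar field}\\[3pt]
$\downarrow$ Proposition \ref{prop:planar}\\[3pt]
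\fbox{Poincar\'e inequality for conditional distributions}\\[3pt]
$\downarrow$ Lemmas \ref{lem:split}--\ref{lem:pave}, Proposition \ref{prop:post}\\[3pt]
\fbox{Poincar\'e inequality for every posterior of the cascade}\\[3pt]
$\downarrow$ Proposition \ref{prop:vel}\\[3pt]
\fbox{Lipschitz velocity field, decoder and encoder (Theorems \ref{thm:main}, \ref{thm:planar})}
\end{tabular}
\caption{How the main results are derived.}
\end{figure}

\subsection{Our main contributions}

\begin{itemize}
\item In Section \ref{sec:cascade} we define cascaded GIFs. They are flow matching models on the original space in which each site has its own noise schedule.

\item In Section \ref{sec:lip} we bound the Lipschitz constant of their velocity field independently of the dimension, assuming a Poincar\'e inequality for the conditional distributions of the target. The sites need no geometry, so lattices, expanders and mean-field interactions are treated together.

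\item In Section \ref{sec:well} we obtain two equivalences. For conditional distributions, the Poincar\'e inequality, the log-Sobolev inequality, Lipschitz generation and bi-Lipschitz flows are all equivalent (Theorem \ref{thm:main} and Corollary \ref{cor:equiv}). For planar fields, the log-Sobolev inequality for the target alone suffices (Theorem \ref{thm:planar}). We also prove that the one-stage GIF can be exponentially worse (Theorem \ref{thm:sep}).

\item In Section \ref{sec:app} we deduce auto-encoding, cycle consistency, stability and spectral estimates that are uniform in the number of sites.
\end{itemize}

\section{Preliminaries}

\noindent\textbf{Notation.}
Let $I$ be a set of $n$ sites. Site $i$ carries a variable $x_i\in\R^{q_i}$ with $q_i\le q$, and $d=\sum_i q_i$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|x\|_1=\sum_i\|x_i\|$, and $x_A=(x_i)_{i\in A}$. The gradient in $x_i$ is $\nabla_i$, and $\ell_i(f)$ is the Lipschitz constant of $f$ in $x_i$, uniformly in the other variables. The standard Gaussian measure is $\gamma_d$, or $\gamma$ when the dimension is clear.

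The target is $\nu(\diff x)\propto e^{-U(x)}\diff x$ with $U\in C^2(\R^d)$. For $\Lambda\subset I$, the conditional distribution of the sites in $\Lambda$ given $x_{I\setminus\Lambda}$ is denoted by $\nu_\Lambda^x$. The marginal on $A$ is $\nu|_A$, and its potential is
\[
U_A(x_A)=-\log\int e^{-U(x)}\,\diff x_{I\setminus A},\qquad U_I=U .
\]

For a probability measure $\mu$, let $\CP(\mu)$ and $\CLS(\mu)$ be the best constants in
\[
\Var_\mu(f)\le \CP(\mu)\,\E_\mu\|\nabla f\|^2,\qquad
\mathrm{Ent}_\mu(f^2)\le 2\CLS(\mu)\,\E_\mu\|\nabla f\|^2 .
\]
Let $\Gen(\mu)$ be the infimum of $\Lip(F)$ over all $N$ and all maps $F$ with $F_\#\gamma_N=\mu$. It is standard \cite{BGL} that
\begin{equation}\label{eq:easy}
\CP(\mu)\le\CLS(\mu)\le\Gen(\mu)^2 .
\end{equation}
A star denotes the supremum over all conditional distributions, including $\nu$ itself. For example, $\CP^*(\nu)=\sup_{\Lambda,x}\CP(\nu_\Lambda^x)$.

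\subsection{Assumptions}

\begin{assumption}[Summable interactions]\label{as:J}
The matrix $J_{ij}=\sup_x\|\nabla_i\nabla_jU(x)\|$ satisfies $\max_i\sum_jJ_{ij}\le\beta$.
\end{assumption}

\begin{assumption}[Convexity at infinity, site by site]\label{as:tail}
There are $\alpha>0$ and $B\ge0$ such that
\[
\langle\nabla U(x)-\nabla U(y),x-y\rangle\ge\alpha\|x-y\|^2-B\|x-y\|_1,\qquad x,y\in\R^d .
\]
\end{assumption}

The usual weak log-concavity condition has $\|x-y\|$ in the last term. With $\|x-y\|_1$, both assumptions pass to products and to conditional distributions with unchanged constants. Assumption \ref{as:tail} holds whenever $U$ is the sum of an $\alpha$-strongly convex function and a function $\Psi$ with $\|\nabla_i\Psi\|\le B/2$ for every $i$. Neither $\beta$ nor $B$ is assumed small, so the assumptions allow phase transitions.

They imply $\|\nabla^2U\|\le\beta$ and $U(x)\ge\alpha\|x\|^2/4-c$ for some finite $c$. These two bounds justify all differentiations under the integral sign below.

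\begin{definition}[Planar field]\label{def:planar}
A \emph{planar field of strength $\omega$} is a target with $I\subset\Z^2$ finite and
\[
U(x)=\tfrac12\|x\|^2+\sum_p\psi_p(x_{p\cap I}),\qquad |\psi_p|,\ \|\nabla\psi_p\|,\ \|\nabla^2\psi_p\|\le\omega .
\]
Here $p$ ranges over the $2\times2$ squares of $\Z^2$ that meet $I$, and each $\psi_p$ is $C^2$.
\end{definition}

Translation invariance is not required. Interactions of any fixed finite range take this form after neighboring pixels are grouped into one site.

\subsection{Variance inequalities}

We use three classical facts \cite{BGL,HS}. If $\mu\propto e^{-V}$ with $\nabla^2V\succeq\kappa\Id$ and $\kappa>0$, then $\CP(\mu)\le1/\kappa$ (Brascamp--Lieb). If $\nabla^2V\preceq\kappa\Id$ on the whole space, then $\Cov_\mu\succeq\kappa^{-1}\Id$ (Cram\'er--Rao). If $e^{-c}\le\diff\mu/\diff\gamma\le e^c$, then $\CP(\mu)\le e^{2c}$ (Holley--Stroock). We also use a criterion of Helffer \cite{Helffer,Ledoux}, whose proof is recalled in Appendix \ref{app:lip}.

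\begin{lemma}[Helffer's criterion]\label{lem:helffer}
Let $\mu\propto e^{-V}$, where $V\in C^2$ has a bounded Hessian. Suppose that every one-site conditional distribution has Poincar\'e constant at most $1/\rho$. Suppose also that $\nabla^2V$, with its diagonal blocks deleted, has norm at most $\rho/2$ everywhere. Then $\CP(\mu)\le2/\rho$.
\end{lemma}

\section{Cascaded Gaussian interpolation flows}\label{sec:cascade}

Let $\chi(s)=\frac\pi2(3s^2-2s^3)$ on $[0,1]$, extended by $0$ on the left and by $\pi/2$ on the right. Then $\chi\in C^1$ and $0\le\chi'\le3$.

\begin{definition}[Cascaded GIF]
Let $S_1,\dots,S_m$ be a partition of $I$, with empty classes allowed, and put $\theta_k(t)=\chi(mt-k+1)$. For independent $\sZ\sim\gamma_d$ and $\sY\sim\nu$, define
\[
\sX_{t,i}=\cos\theta_k(t)\,\sZ_i+\sin\theta_k(t)\,\sY_i\quad(i\in S_k),\qquad
v(t,x)=\E[\dot\sX_t\mid\sX_t=x].
\]
Write $p_t$ for the law of $\sX_t$. The \emph{cascaded GIF} is the solution of
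\begin{equation}\label{eq:ivp}
\frac{\diff}{\diff t}X_t(x)=v(t,X_t(x)),\qquad X_0(x)=x,\qquad t\in[0,1].
\end{equation}
\end{definition}

Thus $p_0=\gamma_d$ and $p_1=\nu$. The field $v$ minimizes the usual flow matching loss $\int_0^1\E\|\tilde v(t,\sX_t)-\dot\sX_t\|^2\diff t$. For $m=1$ we recover the trigonometric GIF of \cite{GHJ}, up to a change of time. Its flow map is the heat flow map of Kim and Milman \cite{KM}.

We record a formula for $v$ that remains regular at both ends of a stage. Let $t\in[(k-1)/m,k/m]$, and put
\[
P=S_1\cup\dots\cup S_{k-1},\quad S=S_k,\quad A=P\cup S,\quad a=\cos\theta_k(t),\quad b=\sin\theta_k(t).
\]
The sites in $P$ already carry data. The sites outside $A$ carry independent noise. Only the sites in $S$ move, with velocity $\dot\theta_k\sV$, where $\sV=a\sY_S-b\sZ_S$.

The map $(\sY_S,\sZ_S)\mapsto(\sX_{t,S},\sV)$ is orthogonal. Hence $(\sX_{t,A},\sV)$ has density proportional to $e^{-H_t}$, where
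\begin{equation}\label{eq:H}
H_t(x_A,w)=U_A(x_P,\,bx_S+aw)+\tfrac12\|ax_S-bw\|^2 .
\end{equation}
Let $\pi_{t,x}(\diff w)\propto e^{-H_t(x_A,w)}\diff w$. Then $v$ vanishes outside $S$, depends only on $x_A$, and satisfies
\begin{equation}\label{eq:v}
v_S(t,x)=\dot\theta_k\,\E_{\pi_{t,x}}[w],\qquad
\nabla_{x_A}v_S(t,x)=-\dot\theta_k\,\Cov_{\pi_{t,x}}\big(w,\nabla_{x_A}H_t\big).
\end{equation}
Under Assumptions \ref{as:J} and \ref{as:tail}, both expressions are continuous in $(t,x)$ by dominated convergence. They vanish at the ends of each stage. Thus $v$ and $\nabla_xv$ are continuous on $[0,1]\times\R^d$.

\section{Spatial Lipschitz estimates for the velocity field}\label{sec:lip}

Throughout this section, Assumptions \ref{as:J} and \ref{as:tail} hold and $\CP^*(\nu)\le K$. By \eqref{eq:v}, we need a Poincar\'e inequality for $\pi_{t,x}$. This measure involves an arbitrary external field on $S$, which the hypothesis on $\nu$ does not cover. We will choose the partition so that the sites of a class interact very weakly once the later classes are integrated out. An external field does not change these interactions.

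Pointwise decay of correlations would not suffice, since the number of sites at a given distance can grow faster than the correlations decay. We instead split a covariance into two parts. One is dominated entry by entry by a fixed summable matrix, and the other is small in operator norm. Put $G_T=\int_0^Te^{sJ}\diff s$.

\begin{lemma}[Covariance splitting]\label{lem:split}
Let $\mu=\nu_\Lambda^x$ and $T\ge0$. On Lipschitz functions, $\Cov_\mu=\mathcal N_T+\mathcal R_T$ for symmetric bilinear forms satisfying
\[
|\mathcal N_T(f,g)|\le\sum_{j,k\in\Lambda}(G_T)_{jk}\,\ell_j(f)\,\ell_k(g),\qquad
|\mathcal R_T(f,g)|\le Ke^{-T/K}\Lip(f)\Lip(g).
\]
\end{lemma}

The first application controls a single site in any external field.

\begin{lemma}[One site]\label{lem:one}
Put $\beta_1=\beta+K\beta^2$. Then $\|\nabla^2U_A\|\le\beta_1$ for every $A\subset I$. Moreover, there is $\rho=\rho(q,\alpha,\beta,B,K)\in(0,1]$ with the following property. For all $i\in A\subset I$, all $x_{A\setminus\{i\}}$, all $\lambda\ge0$ and all $h\in\R^{q_i}$, the measure on $\R^{q_i}$ with potential
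\[
\xi\mapsto U_A(\xi,x_{A\setminus\{i\}})+\tfrac\lambda2\|\xi\|^2-\langle h,\xi\rangle
\]
has Poincar\'e constant at most $1/\rho$.
\end{lemma}

The second application produces one partition that works for all configurations.

\begin{lemma}[Choice of the partition]\label{lem:pave}
There are $m=m(q,\alpha,\beta,B,K)$ and a partition $S_1,\dots,S_m$ of $I$ with the following property. For every class $S$, every $A\supset S$ and every $x_A$, the matrix $\nabla^2_{x_S}U_A(x_A)$, with its diagonal blocks deleted, has norm at most $\rho/2$.
\end{lemma}

\begin{proposition}[Posterior Poincar\'e inequality]\label{prop:post}
Let $S$ be a class of this partition and let $P\subset I\setminus S$. For all $x_P$, all $\lambda\ge0$ and all $h$, the measure with potential
\[
x_S\mapsto U_{P\cup S}(x_P,x_S)+\tfrac\lambda2\|x_S\|^2-\langle h,x_S\rangle
\]
has Poincar\'e constant at most $2/\rho$.
\end{proposition}

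\begin{proposition}[Lipschitz velocity field]\label{prop:vel}
For this partition,
\[
\sup_{(t,x)\in[0,1]\times\R^d}\|\nabla_xv(t,x)\|\le L:=\frac{12\,m\,(1+\beta_1)^2}{\rho}.
\]
\end{proposition}

\section{Well-posedness and Lipschitz flow maps}\label{sec:well}

\begin{theorem}[General interactions]\label{thm:main}
Suppose that Assumptions \ref{as:J} and \ref{as:tail} hold and that $\CP^*(\nu)\le K$. There are $m$ and $L$, depending only on $(q,\alpha,\beta,B,K)$, and an $m$-stage cascaded GIF with the following properties.
\begin{itemize}
\item[(i)] The velocity field is continuous, and $\|\nabla_xv\|\le L$ on $[0,1]\times\R^d$.
\item[(ii)] Problem \eqref{eq:ivp} has a unique solution for every $x$, and $(X_t)_\#\gamma_d=p_t$. In particular, $(X_1)_\#\gamma_d=\nu$.
\item[(iii)] Each $X_t$ is a $C^1$ diffeomorphism of $\R^d$, with $\Lip(X_t)\le e^L$ and $\Lip(X_t^{-1})\le e^L$.
\end{itemize}
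\end{theorem}

Every conditional distribution inherits the hypotheses of the theorem. Together with \eqref{eq:easy}, this gives a characterization.

\begin{corollary}\label{cor:equiv}
Consider a family of targets, of arbitrary dimensions, that satisfy Assumptions \ref{as:J} and \ref{as:tail} with the same $(q,\alpha,\beta,B)$. The following statements are equivalent, with all constants uniform over the family and over $\Lambda$ and $x$.
\begin{itemize}
\item[(a)] Every $\nu_\Lambda^x$ satisfies a Poincar\'e inequality.
\item[(b)] Every $\nu_\Lambda^x$ satisfies a log-Sobolev inequality.
\item[(c)] Every $\nu_\Lambda^x$ is a Lipschitz image of a standard Gaussian of some dimension.
\item[(d)] Every $\nu_\Lambda^x$ is a bi-Lipschitz image of the standard Gaussian of its own dimension.
\item[(e)] Every $\nu_\Lambda^x$ is generated by a cascaded GIF with a bounded number of stages and a Lipschitz velocity field.
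\end{itemize}
\end{corollary}

In the plane, the hypothesis on conditional distributions can be removed. Tile $\Z^2$ by a grid of $R\times R$ squares, and call their nonempty intersections with $I$ \emph{patches}.

\begin{proposition}\label{prop:planar}
Let $\nu$ be a planar field of strength $\omega$ with $\CLS(\nu)\le K$. There are $R$ and $K'$, depending only on $(\omega,K)$, such that $\CP(\nu_\Lambda^x)\le K'$ for every union of patches $\Lambda$ and every $x$.
\end{proposition}

The proof converts the one global entropy inequality into local ones, using the finite speed at which Langevin dynamics propagates information. It then uses planarity: a suitably chosen contour comes close to the conditioned region in only a bounded number of places. Treating patches as sites now gives the following result.

\begin{theorem}[Planar fields]\label{thm:planar}
Let $\nu$ be a planar field of strength $\omega$ with $\CLS(\nu)\le K$. Then conclusions (i)--(iii) of Theorem \ref{thm:main} hold with $m$ and $L$ depending only on $(q,\omega,K)$.

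Consequently, for a family of planar fields with fixed $(q,\omega)$, the following are equivalent, with uniform constants:
\begin{itemize}
\item[(a)] $\nu$ satisfies a log-Sobolev inequality;
\item[(b)] $\nu$ is a Lipschitz image of a standard Gaussian of some dimension;
\item[(c)] $\nu$ is the image of $\gamma_d$ under the flow of a Lipschitz velocity field on $\R^d$.
\end{itemize}
\end{theorem}

Both theorems are false if one insists on $m=1$.

\begin{theorem}[One stage is not enough]\label{thm:sep}
There are constants $\omega,K,c>0$ and planar fields $\nu_N$ of strength $\omega$ on $\{-N,\dots,N\}^2$, with $q=1$ and $\CLS^*(\nu_N)\le K$, whose one-stage GIF maps satisfy
\[
\|\nabla X_1(0)\|\ge c\,e^{cn},\qquad n=(2N+1)^2 .
\]
\end{theorem}

These fields are log-Lipschitz perturbations of the Gaussian with Lipschitz score, so they lie in one of the classes of \cite{GHJ}. For them, the exponential growth of the perturbative bounds reflects the true behavior of the one-stage flow, while a cascade has bounded constants.

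\section{Applications to generative modeling}\label{sec:app}

In this section every target satisfies the hypotheses of Theorem \ref{thm:main} or Theorem \ref{thm:planar}, and $L$ is a common dimension-free constant. Write $F_\nu=X_1$ for the decoder. The encoder $F_\nu^{-1}$ is obtained by running \eqref{eq:ivp} backward.

\begin{corollary}[Auto-encoding and cycle consistency]\label{cor:cycle}
The encoder maps $\nu$ to $\gamma_d$, and $\|F_\nu(F_\nu^{-1}(x)+z)-x\|\le e^L\|z\|$ for all $x,z$. For two targets on $\R^d$, the translation $F_{\nu_2}\circ F_{\nu_1}^{-1}$ maps $\nu_1$ to $\nu_2$. Its inverse is $F_{\nu_1}\circ F_{\nu_2}^{-1}$, and both translations are $e^{2L}$-Lipschitz.
\end{corollary}

\begin{corollary}[Stability in the velocity field]\label{cor:stab}
Let $\tilde v$ be continuous and $L$-Lipschitz in $x$, with flow $\tilde X_t$. Then
\[
W_2^2\big((\tilde X_1)_\#\gamma_d,\nu\big)\le e^{2L}\int_0^1\E_{p_t}\|\tilde v(t,\cdot)-v(t,\cdot)\|^2\,\diff t .
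\]
\end{corollary}

Inequalities of this form are known \cite{AV,GHJ}. What our theorems add is that the true velocity belongs to the stated class with $L$ independent of $n$. The generation error per site is then controlled by the excess flow matching loss per site.

\begin{corollary}[Spectral comparison]\label{cor:spec}
Let $\lambda_k(\nu)$ be the $k$th eigenvalue of $-\Delta+\langle\nabla U,\nabla\rangle$ on $L^2(\nu)$. Then
\[
e^{-2L}\lambda_k(\gamma_d)\le\lambda_k(\nu)\le e^{2L}\lambda_k(\gamma_d)\qquad\text{for every }k .
\]
\end{corollary}

\section{Related work}

Dimension-free Lipschitz transport begins with Caffarelli's contraction theorem \cite{Caf} and the heat flow construction \cite{KM}. The latter has been extended to bounded supports, mixtures, and bounded, Lipschitz or H\"older perturbations \cite{MS,Neeman,FMS,GHJ,BP,CE,Ste}. Gw\'o\'zd\'z \cite{Gw} treats the Brenier map for log-Lipschitz perturbations. These estimates depend on a global measure of the departure from log-concavity.

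Shenfeld \cite{Shen} obtains Lipschitz transport for lattice field theories from the multiscale Bakry--\'Emery criterion; see also \cite{BBD,ChenEldan}. That approach needs covariance bounds under all external fields. The fields of Theorem \ref{thm:sep} violate such bounds. Their mechanism is the hidden phase transition behind the loss of the Gibbs property under noise \cite{EFHR,KR}.

Equivalences between conditional functional inequalities and spatial mixing go back to Dobrushin and Shlosman \cite{DS} and Stroock and Zegarli\'nski \cite{SZ92}. Unbounded lattice spins are treated in \cite{Yoshida,HM}. Corollary \ref{cor:equiv} adds Lipschitz and bi-Lipschitz transport to the conditional functional inequalities, without a lattice. The idea that a sparse set of sites interacts weakly appears in decimation \cite{MO} and in the entropy factorization of Chen, Liu and Vigoda \cite{CLV}. Finitary codings \cite{Spinka} are a discrete counterpart of generation from independent noise.

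Proposition \ref{prop:planar} builds on two ideas. The combination of a log-Sobolev inequality with finite propagation speed is used in \cite{HS,SZ95}. The principle that a one-dimensional boundary cannot carry influence over long distances is due to Martinelli, Olivieri and Schonmann \cite{MOS}. We give a self-contained argument for continuous, inhomogeneous fields, in which an entropy iteration supplies the contour estimate.

Generating groups of variables in succession is established practice \cite{Ho,Guth22}. Guth, Lempereur, Bruna and Mallat \cite{Guth23} analyze it when the conditional laws are strongly log-concave. Here those laws may be multimodal, and the existence of a good partition is a conclusion. In lattice field theory, maps from a product measure to a Gibbs measure are known as trivializing maps \cite{Luscher}.

\section{Conclusions and discussion}

For planar fields, the log-Sobolev inequality is the only obstruction to dimension-free Lipschitz generation. Whenever some Lipschitz generator exists, a cascade of Gaussian denoising steps provides one with a Lipschitz inverse. For general summable interactions, the same equivalence holds at the level of conditional distributions.

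Our constants are independent of the dimension, but they are iterated exponentials in the other parameters. We have not removed the conditional hypothesis on $\Z^3$, where a conditioned surface can have a phase transition of its own. Nor do we prove a dimension-free converse to \eqref{eq:easy} for arbitrary targets with Lipschitz score, since the partition relies on the entrywise bound in Assumption \ref{as:J}.

\appendix
\bigskip
\noindent\textbf{\large Appendix}

\section{Proofs of the spatial Lipschitz estimates}\label{app:lip}

\begin{proof}[Proof of Lemma \ref{lem:helffer}]
Let $\mathcal L_i=\Delta_i-\langle\nabla_iV,\nabla_i\rangle$ and $\mathcal L=\sum_i\mathcal L_i$, and take $f\in C_c^\infty$. Under a conditional law of $x_i$, integration by parts and the Poincar\'e inequality give
\[
\E\|\nabla_if\|^2\le\big(\Var(f)\,\E(\mathcal L_if)^2\big)^{1/2}
\le\big(\rho^{-1}\E\|\nabla_if\|^2\,\E(\mathcal L_if)^2\big)^{1/2}.
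\]
Hence $\E_\mu(\mathcal L_if)^2\ge\rho\,\E_\mu\|\nabla_if\|^2$. Apply the integrated Bochner identity to $\mathcal L$ and to each $\mathcal L_i$, and discard the off-diagonal blocks of $\nabla^2f$:
\begin{align*}
\E_\mu(\mathcal Lf)^2
&=\E_\mu\big[\|\nabla^2f\|_{\mathrm{HS}}^2+\langle\nabla^2V\,\nabla f,\nabla f\rangle\big]\\
&\ge\sum_i\E_\mu(\mathcal L_if)^2-\frac\rho2\E_\mu\|\nabla f\|^2
\ge\frac\rho2\,\E_\mu[f(-\mathcal Lf)].
\end{align*}
Since the density is positive and locally Lipschitz, $C_c^\infty$ is a core for $\mathcal L$ \cite{Wielens}. The spectrum of $-\mathcal L$ therefore avoids $(0,\rho/2)$. Its kernel consists of the constants, which proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:split}]
Let $\mathcal P_s$ be the semigroup of the Langevin equation $\diff\xi_s=-\nabla_\Lambda U(\xi_s,x_{I\setminus\Lambda})\,\diff s+\sqrt2\,\diff W_s$. It is reversible for $\mu$. Define
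\[
\mathcal R_T(f,g)=\Cov_\mu(f,\mathcal P_Tg),\qquad
\mathcal N_T(f,g)=\int_0^T\E_\mu\langle\nabla f,\nabla\mathcal P_sg\rangle\,\diff s .
\]
These forms are symmetric, and their sum is $\Cov_\mu(f,g)$. The Poincar\'e inequality gives
\[
|\mathcal R_T(f,g)|\le e^{-T/K}\big(\Var_\mu(f)\Var_\mu(g)\big)^{1/2}\le Ke^{-T/K}\Lip(f)\Lip(g).
\]

Drive two solutions by the same Brownian motion, and let $\delta_k(s)$ be their distance at site $k$. Assumption \ref{as:J} gives $\delta(s)\le\delta(0)+\int_0^sJ\delta(r)\diff r$ entrywise. Since $J$ has nonnegative entries, $\delta(s)\le e^{sJ}\delta(0)$. Thus $\ell_j(\mathcal P_sg)\le\sum_k(e^{sJ})_{jk}\ell_k(g)$, which gives the bound on $\mathcal N_T$.
\end{proof}

We will use the identities $G_TJ=e^{TJ}-\Id$ and $J+JG_TJ=Je^{TJ}$. Both matrices are symmetric with nonnegative entries. Their row sums are at most $e^{\beta T}-1$ and $\beta e^{\beta T}$, respectively.

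\begin{proof}[Proof of Lemma \ref{lem:one}]
Put $\Lambda=I\setminus A$. For a vector $z$ supported on $A$, let $g_z=\langle z,\nabla U\rangle$. This function is $\beta\|z\|$-Lipschitz. With expectations under $\nu_\Lambda^x$,
\begin{equation}\label{eq:hess}
\nabla U_A=\E[\nabla_AU],\qquad
\langle z,\nabla^2U_A\,z'\rangle=\E\langle z,\nabla^2U\,z'\rangle-\Cov(g_z,g_{z'}).
\end{equation}
If $\Lambda$ is empty, all covariances are zero. The Poincar\'e inequality gives $\|\nabla^2U_A\|\le\beta_1$.

\smallskip\noindent\emph{Step 1: response of the conditional mean.}
Fix $x_{A\setminus\{i\}}$ and write $V(\xi)=U_A(\xi,x_{A\setminus\{i\}})$. Let $\E_\xi$ denote expectation given $x_A$ with $x_i=\xi$, and put $M(\xi)=\E_\xi[x]\in\R^d$. Choose $T_0\ge0$ with $K\beta^2e^{-T_0/K}\le\alpha/2$.

For a unit vector $z$ at site $i$, the derivative of $M_\Lambda$ in direction $z$ is $-\Cov(x_\Lambda,g_z)$, and $\ell_k(g_z)\le J_{ki}$. Apply Lemma \ref{lem:split} with $f$ linear. It shows that this derivative lies in the compact convex set
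\[
\Big\{u+r:\ u,r\text{ supported on }\Lambda,\quad \|u\|_1\le e^{\beta T_0}-1,\quad \|r\|\le\frac{\alpha}{2\beta}\Big\}.
\]
Integrate along the segment from $\xi'$ to $\xi$, and put $\tau=\|\xi-\xi'\|$. We obtain
\[
M(\xi)-M(\xi')=u+r,\qquad u_i=\xi-\xi',\qquad\|u\|_1\le e^{\beta T_0}\tau,\qquad\beta\|r\|\le\frac{\alpha\tau}2,
\]
where $u$ is supported on $\Lambda\cup\{i\}$. In particular, $\|u\|\ge\tau$.

\smallskip\noindent\emph{Step 2: convexity at infinity of $V$.}
Apply Assumption \ref{as:tail} to the points $M(\xi')+u$ and $M(\xi')$. Since $\nabla U$ is $\beta$-Lipschitz,
\[
\big\langle\nabla U(M(\xi))-\nabla U(M(\xi')),u\big\rangle
\ge\alpha\|u\|^2-B\|u\|_1-\beta\|r\|\|u\|
\ge\frac\alpha2\tau^2-B\|u\|_1 .
\]
The Poincar\'e inequality gives $\E_\xi\|x_k-M_k(\xi)\|\le\sqrt{qK}$ for every $k$. By Assumption \ref{as:J},
\[
\|\E_\xi\nabla_jU-\nabla_jU(M(\xi))\|\le\beta\sqrt{qK}\qquad\text{for every }j .
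\]
Moreover, $\E_\xi\nabla_jU=0$ for $j\in\Lambda$, and $\E_\xi\nabla_iU=\nabla V(\xi)$. Therefore
\begin{equation}\label{eq:conv}
\langle\nabla V(\xi)-\nabla V(\xi'),\xi-\xi'\rangle
=\langle\E_\xi\nabla U-\E_{\xi'}\nabla U,u\rangle
\ge\frac\alpha2\tau^2-B_1\tau,
\end{equation}
where $B_1=(B+2\beta\sqrt{qK})e^{\beta T_0}$.

\smallskip\noindent\emph{Step 3: the tilted measure.}
Let $\mu\propto e^{-\tilde V}$ be the measure in the statement. If $\lambda\ge\beta_1+1$, the Brascamp--Lieb inequality gives $\CP(\mu)\le1$. Otherwise $\|\nabla^2\tilde V\|\le2\beta_1+1$, and $\tilde V$ also satisfies the lower bound in \eqref{eq:conv}. We use a Lyapunov argument as in \cite{BBCG}.

Translate a minimizer of $\tilde V$ to the origin, so that $\langle\xi,\nabla\tilde V\rangle\ge\frac\alpha2\|\xi\|^2-B_1\|\xi\|$. Let $g=f-c$ with $f\in C_c^\infty$ and $c\in\R$. Integration by parts gives
\[
\E_\mu\big[g^2(\langle\xi,\nabla\tilde V\rangle-q_i)\big]
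=2\E_\mu[g\langle\xi,\nabla g\rangle]
\le\frac\alpha4\E_\mu[g^2\|\xi\|^2]+\frac4\alpha\E_\mu\|\nabla f\|^2 .
\]
There are $r_0$ and $C_1$, depending only on $(q,\alpha,B_1)$, such that
\[
\tfrac\alpha4\|\xi\|^2-B_1\|\xi\|-q\ge1-C_1\mathbf 1_{\{\|\xi\|\le r_0\}} .
\]
Hence
\[
\Var_\mu(f)\le\E_\mu g^2\le\frac4\alpha\E_\mu\|\nabla f\|^2+C_1\E_\mu\big[g^2\mathbf 1_{\{\|\xi\|\le r_0\}}\big].
\]
On this ball, $\tilde V$ oscillates by at most $(2\beta_1+1)r_0^2/2$. Take $c$ to be the Lebesgue average of $f$ on the ball. The Euclidean Poincar\'e inequality bounds the last expectation by $r_0^2e^{(2\beta_1+1)r_0^2/2}\,\E_\mu\|\nabla f\|^2$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pave}]
Choose $T\ge0$ with $K\beta^2e^{-T/K}\le\rho/8$, and put
\[
\Gamma=Je^{TJ},\qquad m=\lceil4\beta e^{\beta T}/\rho\rceil .
\]
Following Lov\'asz \cite{Lovasz}, take a partition into $m$ classes that minimizes the sum of $\Gamma_{ij}$ over pairs $i\ne j$ in a common class. Moving one site to another class cannot decrease this sum. Thus, for every class $S$ and every $i\in S$,
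\begin{equation}\label{eq:pave}
\sum_{j\in S\setminus\{i\}}\Gamma_{ij}\le\frac1m\sum_{j\ne i}\Gamma_{ij}\le\frac\rho4 .
\end{equation}

Insert Lemma \ref{lem:split} into \eqref{eq:hess}. This writes $\nabla^2U_A=E_1+E_2$, where $E_2$ represents $-\mathcal R_T(g_z,g_{z'})$ and
\[
\|(E_1)_{ij}\|\le(J+JG_TJ)_{ij}=\Gamma_{ij},\qquad\|E_2\|\le\rho/8 .
\]
Restrict both matrices to $S$ and delete their diagonal blocks. The first then has norm at most $\rho/4$, by \eqref{eq:pave} and the Schur test. The second has norm at most $\rho/4$, because the block diagonal of a matrix has norm at most that of the matrix.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:post}]
The one-site conditional distributions are those of Lemma \ref{lem:one}. The terms containing $\lambda$ and $h$ do not affect the off-diagonal blocks of the Hessian, so Lemma \ref{lem:pave} bounds these blocks. Now apply Lemma \ref{lem:helffer}.
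\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:vel}]
We first show that $\CP(\pi_{t,x})\le4(1+\beta_1)/\rho$. If $a^2\le1/(2(1+\beta_1))$, then
\[
\nabla_w^2H_t\succeq(b^2-\beta_1a^2)\Id\succeq\tfrac12\Id,
\]
so $\CP(\pi_{t,x})\le2$. Otherwise substitute $\xi=bx_S+aw$. The potential becomes
\[
U_A(x_P,\xi)+\frac{\|x_S-b\xi\|^2}{2a^2}.
\]
Proposition \ref{prop:post} applies with $\lambda=b^2/a^2$. Rescaling gives $\CP(\pi_{t,x})\le2/(\rho a^2)\le4(1+\beta_1)/\rho$.

Up to an orthogonal change of variables, $H_t$ is the sum of $U_A$ and a standard Gaussian potential in separate variables. Hence $\|\nabla^2H_t\|\le1+\beta_1$. For unit vectors $z,z'$, the Cauchy--Schwarz and Poincar\'e inequalities give
\[
\big|\Cov_{\pi_{t,x}}\big(\langle z,w\rangle,\langle z',\nabla_{x_A}H_t\rangle\big)\big|\le\frac{4(1+\beta_1)^2}\rho .
\]
The result follows from \eqref{eq:v} and $|\dot\theta_k|\le3m$.
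\end{proof}

\section{Proofs of well-posedness and its consequences}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (i) follows from Section \ref{sec:cascade} and Proposition \ref{prop:vel}. The Cauchy--Lipschitz theorem gives a unique global flow of $C^1$ diffeomorphisms. Gr\"onwall's inequality, applied in both time directions, gives (iii).

For $f\in C_c^\infty$,
\[
\frac{\diff}{\diff t}\E f(\sX_t)=\E\langle\nabla f(\sX_t),\dot\sX_t\rangle=\E\langle\nabla f(\sX_t),v(t,\sX_t)\rangle .
\]
So $(p_t)$ is a weakly continuous solution of the continuity equation, and $\int_0^1\E_{p_t}\|v\|\,\diff t<\infty$. For a Lipschitz field, every such solution is transported by the flow \cite[Proposition 8.1.8]{AGS}. This proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:equiv}]
Theorem \ref{thm:main}, applied to each $\nu_\Lambda^x$, gives (a)$\Rightarrow$(e). Gr\"onwall's inequality gives (e)$\Rightarrow$(d), and (d)$\Rightarrow$(c) is immediate. Finally, \eqref{eq:easy} gives (c)$\Rightarrow$(b)$\Rightarrow$(a).
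\end{proof}

\begin{proof}[Proofs of Corollaries \ref{cor:cycle}--\ref{cor:spec}]
Corollary \ref{cor:cycle} follows from conclusions (ii) and (iii) of Theorem \ref{thm:main}.

For Corollary \ref{cor:stab}, let $\delta(t)=\|\tilde X_t-X_t\|_{L^2(\gamma_d)}$. Then
\[
\delta(t)\le\int_0^t\big(L\delta(s)+\|\tilde v(s,\cdot)-v(s,\cdot)\|_{L^2(p_s)}\big)\diff s .
\]
Apply the Gr\"onwall and Cauchy--Schwarz inequalities, and bound $W_2$ by $\delta(1)$.

For Corollary \ref{cor:spec} we argue as in \cite{Milman}. The map $f\mapsto f\circ F_\nu$ is unitary from $L^2(\nu)$ onto $L^2(\gamma_d)$. It changes the Dirichlet energy by a factor in $[e^{-2L},e^{2L}]$. The min--max principle gives the claim.
\end{proof}

\section{Proofs for planar fields}\label{app:planar}

Let $\nu$ be a planar field of strength $\omega$, and write $\Psi=\sum_p\psi_p$. Distances on $\Z^2$ are in the maximum norm $|\cdot|$, and complements are taken in $\Z^2$. Total variation is normalized to lie in $[0,1]$. We write $W_{\mathrm H}$ for the Wasserstein distance whose cost is the number of pixels at which two configurations differ.

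Each pixel lies in four of the squares $p$. With $c_0=8\omega$, it follows that
\begin{equation}\label{eq:energy}
e^{-c_0|A|}\le\frac{\diff\nu_A^x}{\diff\gamma}\le e^{c_0|A|}.
\end{equation}
The same bounds hold for mixtures of the measures $\nu_A^x$. In particular, they hold for the law of $x_A$ given any set of other pixels, under $\nu$ or under $\nu_D^y$ with $D\supset A$.

We begin with a standard path coupling criterion \cite{BD,DSVW}.

\begin{lemma}\label{lem:path}
Let $\Lambda\subset I$ and $R\ge1$, and let $Q$ range over all $R\times R$ squares that meet $\Lambda$. Suppose that, whenever $x$ and $x'$ differ only at one pixel $u\in\Lambda$,
\[
\sum_{Q\not\ni u}W_{\mathrm H}\big(\nu_{\Lambda\cap Q}^x,\nu_{\Lambda\cap Q}^{x'}\big)\le\frac{R^2}2 .
\]
Then $\CP(\nu_\Lambda^y)\le2e^{2c_0R^2}$ for every $y$.
\end{lemma}

\begin{proof}
Let $N_0$ be the number of squares and put $\mu=\nu_\Lambda^y$. Let $\mathcal Q$ be the Markov operator that picks $Q$ uniformly and resamples $\Lambda\cap Q$. It is an average of orthogonal projections in $L^2(\mu)$.

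For bounded $f$, let $[f]$ be the supremum of the changes of $f$ caused by changing one pixel. A pixel $u$ lies in exactly $R^2$ squares, and resampling any of them erases a discrepancy at $u$. Hence
\[
[\mathcal Qf]\le\frac{N_0-R^2+R^2/2}{N_0}\,[f]=(1-\zeta)[f],\qquad\zeta=\frac{R^2}{2N_0}.
\]
So $\Var_\mu(\mathcal Q^kf)\le n^2[f]^2(1-\zeta)^{2k}$ for every $k$. The spectral measure of $f-\E_\mu f$ is therefore supported in $[0,1-\zeta]$. By \eqref{eq:energy} and the Holley--Stroock bound,
\[
\zeta\Var_\mu(f)\le\E_\mu[f(f-\mathcal Qf)]
=\frac1{N_0}\sum_Q\E_\mu\Var_{\nu^x_{\Lambda\cap Q}}(f)
\le\frac{R^2}{N_0}e^{2c_0R^2}\,\E_\mu\|\nabla f\|^2 .\qedhere
\]
\end{proof}

For the rest of this appendix, $\CLS(\nu)\le K$, and all constants depend only on $(\omega,K)$. We first localize the decay of entropy.

\begin{lemma}\label{lem:local}
Let $A'\subset A\subset D\subset I$ and $\mu=\nu_D^y$. Put $\mathcal H(A)=\KL(\mu|_A\,\|\,\nu|_A)$. For $T>0$, let
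\[
\varepsilon=C_0e^{C_0T}\sum_{i\in A'}e^{-\dist(i,A^c)},\qquad C_0=16e\omega .
\]
Then
\begin{align}
\mathcal H(A')&\le\varepsilon+e^\varepsilon\big(1+e^{-2T/K}\mathcal H(A)\big),\label{eq:loc1}\\
\TV(\mu|_{A'},\nu|_{A'})&\le\varepsilon+e^{-T/K}\mathcal H(A)^{1/2}.\label{eq:loc2}
\end{align}
\end{lemma}

\begin{proof}
Let $\xi'(0)$ have law $\mu$ on $D$ and equal $y$ outside $D$. Let $\xi(0)$ agree with $\xi'(0)$ on $A$, and draw its other pixels from $\nu$ conditioned on these values. Then $\KL(\mathrm{Law}(\xi(0))\,\|\,\nu)=\mathcal H(A)$.

Run the Langevin dynamics of $\nu$ from $\xi(0)$. Run that of $\mu$ from $\xi'(0)$, with the pixels outside $D$ frozen. Use the same Brownian motions on $D$. The process $\xi'$ is stationary, and the log-Sobolev inequality gives
\begin{equation}\label{eq:decay}
\KL(\mathrm{Law}(\xi(T))\,\|\,\nu)\le e^{-2T/K}\mathcal H(A).
\end{equation}

Let $\delta_r(t)$ be the maximum of $\min\{1,\|\xi_i(t)-\xi_i'(t)\|\}$ over pixels with $\dist(i,A^c)\ge r$, and zero if there are none. For $i\in A$,
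\[
\xi_i(t)-\xi_i'(t)=-\int_0^te^{s-t}\big(\nabla_i\Psi(\xi(s))-\nabla_i\Psi(\xi'(s))\big)\diff s .
\]
Between configurations $x$ and $x'$, both $\psi_p$ and $\nabla\psi_p$ change by at most $2\omega\max_{j\in p\cap I}\min\{1,\|x_j-x_j'\|\}$. Thus $\delta_0\le1$, and $\delta_r(t)\le8\omega\int_0^t\delta_{r-1}(s)\diff s$ for $r\ge1$. Almost surely,
\[
\delta_r(T)\le\frac{(8\omega T)^r}{r!}\le e^{8e\omega T-r}.
\]

Now compare the terms $\psi_p$ that meet $A'$ under the two boundary conditions $\xi(T)$ and $\xi'(T)$. Uniformly in $x_{A'}$, their sums differ by at most
\[
8\omega\sum_{i\in A'}\delta_{\dist(i,A^c)-1}(T)\le\varepsilon/2 .
\]
After normalization, the density ratio of $\nu_{A'}^{\xi'(T)}$ to $\nu_{A'}^{\xi(T)}$ lies in $[e^{-\varepsilon},e^\varepsilon]$. The first measure has expectation $\mu|_{A'}$. Denote the expectation of the second by $\tilde\mu$. Then
\[
e^{-\varepsilon}\tilde\mu\le\mu|_{A'}\le e^\varepsilon\tilde\mu,\qquad
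\KL(\tilde\mu\,\|\,\nu|_{A'})\le e^{-2T/K}\mathcal H(A).
\]
The last bound follows from \eqref{eq:decay} and data processing, since the kernel $x\mapsto\nu_{A'}^x$ sends $\nu$ to $\nu|_{A'}$.

Pinsker's inequality now gives \eqref{eq:loc2}. For \eqref{eq:loc1}, let $f$ and $\tilde f$ be the densities of $\mu|_{A'}$ and $\tilde\mu$ with respect to $\nu|_{A'}$. Integrating against $\nu|_{A'}$,
\[
\int f\log f\le\varepsilon+e^\varepsilon\int\tilde f\log_+\tilde f
\le\varepsilon+e^\varepsilon\Big(1+\int\tilde f\log\tilde f\Big).\qedhere
\]
\end{proof}

The next lemma is the main step. Its conclusion does not depend on the size of $\Delta$, and $\Delta$ may touch the conditioned region.

\begin{lemma}\label{lem:overlap}
There is $p_0=p_0(\omega,K)>0$ with the following property. Let $\Delta\subset D\subset I$ satisfy
\begin{equation}\label{eq:count}
\#\{i\in\Delta:\dist(i,D^c)\le h\}\le24h^2\qquad\text{for every integer }h\ge1 .
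\end{equation}
Then $\TV(\nu_D^y|_\Delta,\nu_D^{y'}|_\Delta)\le1-p_0$ for all $y,y'$.
\end{lemma}

\begin{proof}
Give $i\in\Delta$ the integer level $l(i)\ge0$ determined by
\[
l(i)^2<\dist(i,D^c)\le(l(i)+1)^2 .
\]
At most $24(l+1)^4$ pixels have level at most $l$. With $\mathrm{Box}(i,r)=\{z:|z-i|\le r\}$, define for $j\ge1$
\[
A_j=\bigcup_{l(i)\ge j}\mathrm{Box}\big(i,j\,l(i)\big),\qquad
A_j'=\bigcup_{l(i)\ge j}\mathrm{Box}\big(i,(j-1)\,l(i)\big).
\]
A box of level $l$ has radius at most $l^2$. Hence $A_j'\subset A_j\subset D$, and the boxes of level $l$ contain at most $96(l+1)^8$ pixels in total. Each pixel of a level-$l$ box of $A_j'$ is at distance more than $l$ from $A_j^c$. Therefore
\begin{equation}\label{eq:eps}
\sum_{i\in A_j'}e^{-\dist(i,A_j^c)}\le96\sum_{l\ge j}(l+1)^8e^{-l}\le Ce^{-j/2}.
\end{equation}

Let $\mu=\nu_D^y$, and apply \eqref{eq:loc1} with $T=K$. By \eqref{eq:eps}, there is a constant $j_0\ge2$ such that $\varepsilon\le1$ for $j\ge j_0$. For these $j$,
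\[
\mathcal H(A_j')\le\tfrac12\mathcal H(A_j)+4 .
\]
The set $A_{j-1}$ consists of $A_j'$ and the boxes of level $j-1$, which add at most $96j^8$ pixels. By the chain rule and \eqref{eq:energy}, each added pixel increases the relative entropy by at most $2c_0$. Thus
\[
\mathcal H(A_{j-1})\le\tfrac12\mathcal H(A_j)+Cj^8,\qquad j\ge j_0 .
\]
The set $A_j$ is empty for large $j$. Iterating downward gives
\[
\mathcal H(A_j)\le C\sum_{k\ge0}2^{-k}(j+1+k)^8\le C'j^8,\qquad j\ge j_0 .
\]

Next apply \eqref{eq:loc2} with $T=\sqrt j$:
\[
\TV(\mu|_{A_j'},\nu|_{A_j'})\le Ce^{C_0\sqrt j-j/2}+Cj^4e^{-\sqrt j/K}.
\]
Fix a constant $j_1\ge j_0$ for which the right side is at most $1/4$. The set $\Delta^+=\{i\in\Delta:l(i)\ge j_1\}$ lies in $A_{j_1}'$. So the marginals of $\nu_D^y$ and $\nu_D^{y'}$ on $\Delta^+$ have a common part of mass at least $1/2$.

At most $24j_1^4$ pixels of $\Delta$ remain. Given $x_{\Delta^+}$, their law under either measure dominates $e^{-24c_0j_1^4}\gamma$, by \eqref{eq:energy}. The lemma follows with $p_0=\frac12e^{-24c_0j_1^4}$.
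\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:planar}]
Assume without loss of generality that $K\ge1$. For any $R$, we may add independent standard Gaussian pixels until all patches are full squares. This preserves the hypotheses. Each original conditional law is a product factor of a new one, so it suffices to treat full patches. We verify the hypothesis of Lemma \ref{lem:path} for large $R$.

Let $D=\Lambda\cap Q$, where $Q$ is an $R\times R$ square. Consider the four lines bounding $Q$ and the at most two patch boundaries that cross $Q$, all at half-integer coordinates. There are at most three lines in each direction. They divide $\Z^2$ into cells, each contained in $D$ or in $D^c$.

Let $x$ and $x'$ differ only at $u\notin Q$. Put $w=\lfloor R^{1/5}\rfloor$, and assume $w\ge25$. Call a radius $s\in\{1,\dots,w^2\}$ \emph{admissible} if each side of the contour $\{i:|i-u|=s\}$ is at distance more than $w$ from each of our lines parallel to it. Each line excludes at most $2w$ radii. We can therefore choose admissible radii $s_1<\dots<s_k$ with gaps larger than $w$ and
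\[
k\ge\frac{w^2-12w}{w+1}\ge\frac w2 .
\]
Set
\[
\Delta_l=\{i\in D:|i-u|=s_l\},\qquad D_l=\{i\in D:|i-u|>s_l\}.
\]

We claim that $\Delta_l\subset D_{l-1}$ satisfies \eqref{eq:count} for $l\ge2$. Let $h\le w$. A pixel of $\Delta_l$ within distance $h$ of $D_{l-1}^c$ is within distance $h$ of $D^c$, because $s_l-s_{l-1}>w$. It is then within distance $h$ of one of our lines. By admissibility, that line is perpendicular to the side containing the pixel. There are at most $4\cdot3\cdot2h=24h$ such pixels. If $h>w$, then $|\Delta_l|\le8w^2\le8h^2$. This proves the claim.

Given all pixels outside $D_{l-1}$, the law on $D_{l-1}$ depends only on the pixels in $\Delta_{l-1}$ and on frozen pixels other than $u$. Under $\nu_D^x$ and $\nu_D^{x'}$, the configurations on $\Delta_1,\dots,\Delta_k,D_k$ therefore form Markov chains with the same transition kernels. By Lemma \ref{lem:overlap}, each kernel from $\Delta_{l-1}$ to $\Delta_l$ contracts total variation by the factor $1-p_0$. Hence the two laws on $D_k$ are within total variation $(1-p_0)^{k-1}$.

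Couple these laws optimally and extend the coupling to $D$. This gives
\[
W_{\mathrm H}(\nu_D^x,\nu_D^{x'})\le(2w^2+1)^2+R^2(1-p_0)^{w/2-1}\le CR^{4/5}.
\]
Only $4R+4$ squares $Q\not\ni u$ are adjacent to $u$, and the others contribute zero. The sum in Lemma \ref{lem:path} is thus at most $C'R^{9/5}$. For a large constant $R$, this is at most $R^2/2$. The proposition follows with $K'=2e^{2c_0R^2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:planar}]
Regard each patch of Proposition \ref{prop:planar} as one site, of dimension at most $qR^2$. We have $\|\nabla^2U\|\le1+4\omega$, and each patch interacts with at most eight others. So Assumption \ref{as:J} holds with $\beta=9(1+4\omega)$. The gradient of $\Psi$ in one patch has norm at most $4\omega R$. So Assumption \ref{as:tail} holds with $\alpha=1$ and $B=8\omega R$.

For these sites $\CP^*(\nu)\le K'$, and Theorem \ref{thm:main} applies. This proves the first assertion and (a)$\Rightarrow$(c). Gr\"onwall's inequality gives (c)$\Rightarrow$(b), and \eqref{eq:easy} gives (b)$\Rightarrow$(a).
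\end{proof}

\section{Proof of Theorem \ref{thm:sep}}

In the example, a pixel interacts with its neighbors only when its value is near the origin. Such values are rare under the target. They are typical under the posterior given a noisy observation equal to zero.

\smallskip\noindent\emph{Step 1: the field.}
Let $I=\{-N,\dots,N\}^2$ and $I_0=\{i:|i|\le N/2\}$, so that $|I_0|\ge n/9$. There is an absolute constant $\beta_0$ such that the nearest-neighbor Ising model on $I$, with free boundary and inverse temperature $\beta_0$, has all pair correlations in $I_0$ at least $1/2$.

This is the Peierls argument. Two unequal spins are separated by a minimal cut of disagreeing edges, and a given cut of length $l$ has probability at most $e^{-2\beta_0l}$. For two pixels in $I_0$, such a cut either surrounds one of them, or reaches the boundary and has length at least $N/2$. There are at most $Cl3^l$ cuts of length $l$, so the sum of their probabilities is at most $1/4$ for large $\beta_0$.

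Fix a smooth odd function $\sigma$ with $0<\sigma(\xi)\le\min\{\xi,1\}$ on $(0,3)$ and $\sigma=0$ on $[3,\infty)$. Choose $\eta>0$ so that $\{\sigma^2\ge2\eta^2\}$ has probability at least $3/4$ under $N(0,(1+\lambda)^{-1})$ for every $\lambda\in[3,4]$. Put $\kappa=\beta_0/\eta^2$.

For $M>3$, let $\phi_M$ be smooth and even, with values in $[0,M^2]$, equal to $0$ on $[-M,M]$ and to $M^2$ outside $[-M-1,M+1]$. Define $\nu_N$ by
\[
U(x)=\tfrac12\|x\|^2-\sum_i\phi_M(x_i)-\kappa\sum_{i\sim j}\sigma(x_i)\sigma(x_j),
\]
where the last sum is over nearest-neighbor pairs. As $M\to\infty$,
\[
e^{M^2}\gamma_1(|\xi|\ge M+1)\to\infty,\qquad e^{M^2}\int_{|\xi|\ge M}e^{-2\xi^2}\diff\xi\to0 .
\]
We can therefore fix $M$, independently of $N$, such that:
\begin{itemize}
\item[(P1)] every one-site conditional law of $\nu_N$ gives mass at most $1/8$ to $[-3,3]$;
\item[(P2)] for $\lambda\in[3,4]$, the law $\mu_\lambda\propto e^{-(1+\lambda)\xi^2/2+\phi_M(\xi)}\diff\xi$ gives mass at least $1/2$ to $\{\sigma^2\ge2\eta^2\}$.
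\end{itemize}
Then $\nu_N$ is a planar field whose strength does not depend on $N$. It satisfies Assumptions \ref{as:J} and \ref{as:tail} with uniform constants, and we take $\beta\ge2$.

\smallskip\noindent\emph{Step 2: functional inequalities.}
All one-site conditional laws coincide when further conditioned on $|\xi|>3$. By (P1), any two are within total variation $1/8$. A pixel influences at most four others, so Lemma \ref{lem:path} applies with $R=1$ to every $\Lambda$. Thus $\CP^*(\nu_N)$ is bounded. By Corollary \ref{cor:equiv}, so is $\CLS^*(\nu_N)$.

\smallskip\noindent\emph{Step 3: order in the posterior.}
Let $\Sigma(\lambda)$ be the covariance matrix of the even measure proportional to $e^{-\lambda\|x\|^2/2}\nu_N$. Given the absolute values of the pixels, their signs form a ferromagnetic Ising model with no field. Its pair correlations are nonnegative by the first Griffiths inequality. Since $|\sigma(\xi)|\le|\xi|$,
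\begin{equation}\label{eq:grif}
\Sigma_{ij}(\lambda)\ge\E[\sigma_i\sigma_j]\ge0\qquad(\lambda\ge0),
\end{equation}
where $\sigma_i=\sigma(x_i)$.

For $\lambda\in[3,4]$, we compare $(\sigma_i)$ with spins $\tau_i=\pm\eta$ having the same coupling $\kappa$. This is Wells' argument \cite{BLP}, which we recall. Put $s_i=\sigma_i+\tau_i$ and $r_i=\sigma_i-\tau_i$. Up to a positive factor, $\E[\sigma_i\sigma_j]-\E[\tau_i\tau_j]$ is the integral of
\[
(s_ir_j+r_is_j)\exp\Big(\frac\kappa2\sum_{k\sim l}(s_ks_l+r_kr_l)\Big)
\]
with the $x_k\sim\mu_\lambda$ and the uniform $\tau_k$ all independent. Expanding the exponential, it suffices to show $\E[s^kr^l]\ge0$ at one site for all integers $k,l\ge0$.

This moment vanishes if $k+l$ is odd, and it is nonnegative if $k$ and $l$ are even. If both are odd, assume $k\ge l$ by symmetry. The moment equals
\[
\E\big[(\sigma^2-\eta^2)^l\,g(\sigma)\big],\qquad g(\sigma)=\tfrac12\big((\sigma+\eta)^{k-l}+(\sigma-\eta)^{k-l}\big).
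\]
The function $g$ is nonnegative and nondecreasing in $|\sigma|$. So the integrand is at least $\eta^{2l}g(\eta)$ on $\{\sigma^2\ge2\eta^2\}$, and at least $-\eta^{2l}g(\eta)$ everywhere. By (P2), the moment is nonnegative. Since $\kappa\eta^2=\beta_0$, we conclude that
\begin{equation}\label{eq:order}
\Sigma_{ij}(\lambda)\ge\eta^2/2\qquad(i,j\in I_0,\ \lambda\in[3,4]).
\end{equation}

\smallskip\noindent\emph{Step 4: the flow.}
For fixed $N$, the one-stage GIF is well posed. Indeed, its posteriors are bounded perturbations of Gaussians, so the proof of Proposition \ref{prop:vel} applies with a constant depending on $N$. Since $U$ is even, the origin is a stationary trajectory.

Use the angle $\theta\in[0,\pi/2]$ as time, with $a=\cos\theta$ and $b=\sin\theta$. For $\theta<\pi/2$, the velocity is $(\E[\sY\mid a\sZ+b\sY=x]-bx)/a$. Its Jacobian at the origin is
\[
\mathbf A(\theta)=\frac b{a^3}\,\Sigma(\tan^2\theta)-\frac ba\,\Id ,
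\]
as in the covariance formula of \cite{GHJ}. By \eqref{eq:grif}, its off-diagonal entries are nonnegative. By the Cram\'er--Rao inequality, its diagonal entries are at least
\[
\frac{ab(1-\beta)}{\beta a^2+b^2}\ge-\beta .
\]

Let $\Theta=\{\theta:\tan^2\theta\in[3,4]\}$, and let $z$ be the indicator vector of $I_0$. On $\Theta$ we have $b/a^3\ge1$ and $b/a\le2\le\beta$. By \eqref{eq:order}, for all $\theta$ and entrywise,
\[
\mathbf A(\theta)+\beta\Id\ge\frac{\eta^2}2\,\mathbf 1_\Theta(\theta)\,zz^\top\ge0 .
\]
The Jacobian of the flow at the origin solves $\mathbf D'=\mathbf A\mathbf D$ with $\mathbf D(0)=\Id$. Comparing the Picard series for $e^{\beta\theta}\mathbf D(\theta)$ term by term gives, entrywise,
\[
\nabla X_1(0)\ge e^{-\beta\pi/2}\exp\Big(\frac{\eta^2|\Theta|}2\,zz^\top\Big).
\]
Evaluate both quadratic forms at $z$ and use $\|z\|^2\ge n/9$. We obtain
\[
\|\nabla X_1(0)\|\ge e^{-\beta\pi/2}\exp\big(\eta^2|\Theta|\,n/18\big),
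\]
which proves the theorem.\qed

\end{document}
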